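# L-Budget Clustering of Curves under Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

$L$-budget clustering summarizes a set of curves by center curves with at most $L$ vertices in total, minimizing the largest Fréchet distance to a center. If curves are only inserted, a constant-factor approximation with a slightly enlarged budget can be maintained in $O(L)$ space. We show that nothing similar is possible once curves can be deleted.

We consider one-pass algorithms for a multiset of planar curves, each with at most $L$ vertices and integer coordinates polynomial in $L$. Every randomized constant-factor approximation needs $2^{\Omega(\sqrt L)}$ bits. For every fixed $\gamma>0$, ratio $L^{1/2-\gamma}$ needs $2^{L^{\Omega(1)}}$ bits, and ratio $L^{1-\gamma}$ needs superpolynomial space. These bounds are unconditional and hold even if the budget may be exceeded by any constant factor. The hard streams repeat curves and have length $2^{O(L\log L)}$.

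The exponent $1$ is optimal. If radii below the grid unit are rounded up, an exponential-time algorithm achieves ratio $O(L)$ in space polynomial in $L$ and the logarithm of the stream length.

**Keywords and phrases** clustering, dynamic streams, polygonal curves, Fréchet distance, space lower bounds

## 1 Introduction

A clustering of a large collection of trajectories can be stored in place of the collection. This is most useful when the clustering can be maintained without keeping the data. Collections do not only grow, however: records expire, turn out to be faulty, or are withdrawn. We ask how much memory it takes to cluster curves when they can be deleted as well as inserted.

Driemel et al. [7] introduced $(k,\ell)$-center clustering under the Fréchet distance, which asks for $k$ centers with $\ell$ vertices each. Buchin et al. [3] gave a 3-approximation in the plane. Buchin, Buchin, Gudmundsson, Plätz, Thiel and Wong [2] replaced the two parameters by a single budget $L$ on the total number of vertices. Building on the doubling algorithm of Charikar et al. [4], they maintain an $(8+\varepsilon)$-approximate $L$-budget clustering in $O(L/\varepsilon)$ space with $(1+\varepsilon)$-resource augmentation. Their dynamic setting allows only insertions, as does work on streaming simplification [5].

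The standard model for geometric data with deletions is the dynamic, or strict turnstile, stream [12]. For points in the plane, deletions cost little, since one can snap the points to a grid and recover the few nonempty cells. For curves we are not aware of any earlier bound.

We show that deletions raise the best approximation ratio attainable in polynomial space from a constant to $L^{1-o(1)}$. If the ratio is to stay constant, they raise the space from $O(L)$ to $2^{\Omega(\sqrt L)}$. Table 1 gives the details.

**Table 1** Space for $L$-budget clustering of planar curves. In the rows with deletions, coordinates are integers polynomial in $L$, radii below $1$ are rounded up, $n$ is the stream length, and $\gamma>0$ is fixed. The lower bounds use streams with repeated curves and $\log n=O(L\log L)$.

| Source | Deletions | Ratio | Augmentation | Space |
|---|---|---|---|---|
| Buchin et al. [2] | no | $8+\varepsilon$ | $1+\varepsilon$ | $O(L/\varepsilon)$ |
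| Theorem 9 | yes | $O(1)$ | $O(1)$ | at least $2^{\Omega(\sqrt L)}$ |
| Theorem 9 | yes | $L^{1/2-\gamma}$ | $O(1)$ | at least $2^{\Omega(L^{2\gamma/3})}$ |
| Corollary 6 | yes | $L^{1-\gamma}$ | $L^{o(1)}$ | at least $L^{\omega(1)}$ |
| Theorem 12 (exponential time) | yes | $O(L)$ | none | $\mathrm{poly}(L,\log n)$ |

The closest earlier results concern the diameter. Khanna et al. [14] showed that a $c$-approximation of the diameter in dynamic streams needs $N^{\Omega(1/c)}$ bits on certain random $N$-point metrics, and that $N^{O(1/c)}$ bits suffice on every metric. They pass from algorithms for arbitrarily long streams to linear sketches, following Li et al. [15], and from sketches to the minrank of a graph. Lower bounds for high-dimensional Euclidean space followed [8, 17]. These results do not transfer to curves by the usual route, which maps a metric into $\ell_\infty^d$ and writes a vector as a curve with $O(d)$ vertices. The diameter in $\ell_\infty^d$ can be approximated in $\tilde O(d)$ space [14], so that route gives no superpolynomial bound.

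We adopt the connection to matrix rank from [14]. Our use of one low-rank matrix to rule out all small sketches is a form of Haemers' product argument [10], and the use of polynomials to build such matrices follows Golovnev and Haviv [9]. To handle streams of bounded length we adapt the Fourier argument of Hosseini et al. [11]; see Jiang et al. [13] for a general simulation of this kind. We prove the version that we need in full.

The main new ingredients are two explicit families of curves. In both, the deletions leave a few tight clusters and one outlier, and a small-space algorithm cannot find the outlier. The second family rests on a gadget that can be deformed in small steps around a closed loop and comes back with one oscillation fewer, while other oscillations can slide through it at every step.

**Overview.** Section 2 fixes the setting. Section 3 turns low-rank matrices into space bounds. We apply this to curves on a line in Section 4 and to planar curves in Section 5. Section 6 gives the algorithm.

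## 2 Setting

The complexity of a polygonal curve is its number of vertices, and $\mathbf d_F$ is the Fréchet distance [1]. Let $L\ge2$. Input curves have complexity at most $L$ and vertices in $\{-\Delta,\dots,\Delta\}^2$.

A *stream* consists of at most $n$ updates. Each update inserts a copy of a curve or deletes a copy that is present. Let $Z$ be the final multiset. Let $r^*$ be the smallest radius with which $Z$ can be covered by balls around arbitrary planar curves of total complexity at most $L$.

For integers $c,\beta\ge1$, a *$(c,\beta)$-approximation* reads the stream once and then returns a set of centers. For each fixed stream, with probability at least $2/3$, the centers must have total complexity at most $\beta L$ and cover $Z$ with radius $c\max(r^*,1)$. Rounding $r^*$ up to $1$ only strengthens the lower bounds.

The lower bounds count only the memory kept between updates, which we take to be at least one bit. Time and a read-only random string are free. The bounds apply to every algorithm that is correct for $\Delta=L$ and $n=L^{CL}$, where $C$ is an absolute constant. This length is polynomial in the number of possible input curves.

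All our hard curves are made of spikes. The *spikes* $\mathsf A_h$, $\mathsf B_h$ and $\mathsf C_h$ go from the origin to $(h,0)$, $(0,h)$ and $(-h,0)$, respectively, and back. The letter is the *type* and $h$ is the *height*. Spikes of height $0$ are omitted. A *word* is a concatenation of spikes, so a word with $\ell$ spikes has complexity $2\ell+1$. Exponents denote repetition.

Two spikes of the same type have distance at most their difference in height. Also,
$$\mathbf d_F(W_1W_2,\,W_1'W_2')\le\max\{\mathbf d_F(W_1,W_1'),\ \mathbf d_F(W_2,W_2')\}.$$
We use both facts without comment. Throughout, let
$$H=17c\qquad\text{and}\qquad \mathsf E=\mathsf A_H .$$
A spike is *tall* if its height is at least $H$.

▶ **Lemma 1.** *Let $W'$ be a word and $W$ a curve with $\mathbf d_F(W,W')=\delta<H/2$.*

*(a) If $W$ is a word, there is an order-preserving injection $\psi$ from the tall spikes of $W'$ to the spikes of $W$. It keeps the type and lowers the height by at most $\delta$.*

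*(b) If $W'$ has $T$ tall spikes of type $\mathsf A$, then $W$ has complexity at least $2T+1$.*

**Proof.** Fix a monotone matching of width $\delta$.

(a) For each tall spike of $W'$, choose a point of $W$ matched to its tip. The tip has distance at least $H$ from the other two rays. So the chosen point lies on a spike of the same type, whose height is smaller by at most $\delta$. This defines $\psi$. The chosen points are farther than $H/2$ from the origin. Between two tips $W'$ visits the origin, so between two chosen points $W$ comes closer than $H/2$ to the origin. They therefore lie on different spikes, in the right order.

(b) The first coordinate of $W$ is alternately below and above $H/2$ at $2T+1$ successive points, and it is monotone along each edge. ◀

## 3 From low rank to large space

We first isolate the task of finding an outlier. A *system* consists of a set $X$ of $N$ *items*, a partition of $X$ into *groups*, and a set $\Gamma(Y)\subseteq X\setminus Y$ of *neighbors* for each group $Y$. For $x\in Y$ we write $\Gamma(x)=\Gamma(Y)$.

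In the *list problem*, copies of items are inserted and deleted, and at the end a group $Y$ is named. It is promised that all remaining items lie in $\Gamma(Y)\cup\{x\}$ for some $x\in Y$. The algorithm always lists at most $|Y|/16$ items of $Y$. If $x$ is present, the list must contain it with probability at least $2/3$.

A *certificate* of *rank* $\rho$ and *weight* $U$ consists of vectors $b_1,\dots,b_\rho\in\{-1,0,1\}^X$ and integers $u_{x,i}$ with $|u_{x,i}|\le U$. For every item $x$, the vector
$$M_x=\sum_{i=1}^{\rho}u_{x,i}\,b_i$$
must be nonzero at $x$ and zero outside $\Gamma(x)\cup\{x\}$.

▶ **Lemma 2.** *If a system has a certificate of rank $\rho$ and weight $U$, its list problem needs $\Omega\big(N/(\rho\log(2NU))\big)$ bits, already on streams of length $O(N^7U^5)$.*

**Proof.** We may assume $\rho\le N$. Let $R=C_0(NU)^5$ for a large absolute constant $C_0$. Suppose an algorithm uses $s$ bits. We run $\lambda=O(\log(2NU))$ independent copies and list the items named by more than half of them. This list has at most $|Y|/8$ items, and it misses a present item with probability at most $1/(64N^2R)$.

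*The streams.* An *input* is a sequence of independent uniform vectors $V_1,\dots,V_R\in\{0,\dots,N\}^X$. Round $i$ inserts $V_i(y)$ copies of each item $y$. Let $S=\sum_iV_i$. For $0\le\nu\le S(x)$, the *ending* $(x,\nu)$ deletes everything outside $\Gamma(x)$ except for $\nu$ copies of $x$, and names the group of $x$. Rounds and endings process the items in a fixed order. The stream has length at most $2RN^2$.

An input is *good* if $x$ is listed after every ending $(x,\nu)$ with $\nu\ge1$. There are at most $N^2R$ such endings. So we can fix the random string such that at least $63/64$ of the inputs are good.

An input *exposes* $x$ if $x$ is not listed after the ending $(x,0)$. This ending is the same for all items of a group. Hence every input exposes at least $7N/8$ items.

Let $O_x=X\setminus(\Gamma(x)\cup\{x\})$. We need the following fact.

> (∗) Suppose two good inputs both expose $x$ and lead to the same memory state, and their sums $S,S'$ agree on $O_x$. Then $S(x)=S'(x)$.

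Indeed, suppose $S(x)<S'(x)$. The ending $(x,0)$ of the first input consists of the same updates as the ending $(x,S'(x)-S(x))$ of the second. But the first omits $x$ and the second lists it.

*Fixing the states.* Condition on the memory states after all $R$ rounds. The $V_i$ remain independent, and $V_i$ is uniform on the set $D_i$ of vectors that lead from the $(i-1)$-th state to the $i$-th.

Put $\alpha=2^{-\lambda s}/(4R)$. Given the previous state, the next state splits the box $\{0,\dots,N\}^X$ into at most $2^{\lambda s}$ classes. So $V_i$ falls into a class of density below $\alpha$ with probability at most $1/(4R)$. By a union bound and Markov's inequality, there is a sequence of states for which every $D_i$ has density at least $\alpha$ and the input is good with conditional probability at least $7/8$. We condition on this sequence.

By Markov's inequality again, there is a set $X'$ of at least $N/2$ items, each of which is exposed with probability at least $3/4$.

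*Finding frequencies.* Let $\chi(t)=\exp(2\pi\mathrm it)$, and let $\|t\|$ be the distance from $t$ to the nearest integer. Fix $x\in X'$ and put $\varphi=1/(2M_x(x))$. For $z\in\{0,\dots,RN\}^{O_x}$ define
$$g(z)=\mathbb E\big[\chi(\varphi S(x))\cdot\mathbf 1[S|_{O_x}=z]\big].$$
With probability at least $5/8$, the input is good and exposes $x$. By (∗), all such inputs with the same $z$ contribute the same phase. Hence $\sum_z|g(z)|\ge5/8-3/8=1/4$. So some $z$ has $|g(z)|\ge\exp(-\Lambda)$, where $\Lambda=N\ln(RN+1)+2$. By Fourier inversion,
$$g(z)=\int_{[0,1]^{O_x}}\mathbb E\big[\chi\big(\varphi S(x)+\langle\theta,\,S|_{O_x}-z\rangle\big)\big]\,d\theta .$$
Using the independence of the $V_i$, we obtain a vector $\theta_x\in\mathbb R^X$ with
$$\theta_x(x)=\frac1{2M_x(x)},\qquad \theta_x=0\ \text{ on }\Gamma(x),\qquad \prod_{i=1}^R\big|\mathbb E\,\chi(\langle\theta_x,V_i\rangle)\big|\ge\exp(-\Lambda).$$

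The last inequality gives $\sum_i\big(1-|\mathbb E\,\chi(\langle\theta_x,V_i\rangle)|\big)\le\Lambda$. Summing over $x\in X'$, we find one round $i_0$ with
$$\sum_{x\in X'}\big(1-|\mathbb E\,\chi(\langle\theta_x,V_{i_0}\rangle)|\big)\le N\Lambda/R .$$
Let $2\pi\phi_x$ be the argument of $\mathbb E\,\chi(\langle\theta_x,V_{i_0}\rangle)$. Since $1-\cos2\pi t\ge8\|t\|^2$,
$$\mathbb E\sum_{x\in X'}\|\langle\theta_x,V_{i_0}\rangle-\phi_x\|^2\le\frac{N\Lambda}{8R}.$$
So there is a set $D$, containing at least half of $D_{i_0}$, such that
$$\|\langle\theta_x,V\rangle-\phi_x\|\le\sqrt{\frac{N\Lambda}{4R}}\le\frac1{5NU}\qquad\text{for all }V\in D,\ x\in X'. \tag{1}$$
The second inequality holds by the choice of $R$.

*Counting.* Choose $\zeta_1,\dots,\zeta_\rho$ independently and uniformly from $\{-1,\dots,N+1\}^X$. Say that $a\in\{0,1\}^X$ *fits* if $\zeta_i+b_i\circ a\in D$ for all $i$, where $\circ$ is the coordinatewise product. Each of these $\rho$ independent events has probability
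$$\frac{|D|}{(N+3)^N}\ge\frac\alpha2\Big(\frac{N+1}{N+3}\Big)^N\ge\frac\alpha{16}.$$
So for some choice of the $\zeta_i$, at least $2^N(\alpha/16)^\rho$ vectors fit.

Suppose $a$ and $a'$ both fit, and let $x\in X'$. By (1), we have $\|\langle\theta_x,b_i\circ(a-a')\rangle\|\le2/(5NU)$ for all $i$. Combining these with the integer coefficients $u_{x,i}$ gives
$$\|\langle\theta_x,\,M_x\circ(a-a')\rangle\|\le2/5 .$$
The supports of $\theta_x$ and $M_x$ meet only in $x$, so this inner product equals $(a(x)-a'(x))/2$. Thus $a$ and $a'$ agree on $X'$, and at most $2^{N/2}$ vectors fit. Comparing the two counts yields
$$\frac N{2\rho}\le\log_2\frac{16}\alpha=\lambda s+\log_2(64R). \qquad ◀$$

Next we connect the list problem to clustering. A *realization* of a system assigns a word $W_x$ to every item and $k$ *center words* to every group. All these words have integer heights at most $L$ and at most $\ell$ spikes, and they satisfy three conditions.

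- **(R1)** The word of every neighbor of $Y$ is within distance $4$ of a center word of $Y$.
- **(R2)** Distinct items $x,x'$ of one group satisfy $\mathbf d_F(\mathsf E^TW_x,\mathsf E^TW_{x'})\ge H/2$ for all $T\ge0$.
- **(R3)** Every group has at least $80\beta(k+1)$ items, and $L\ge5(k+1)\ell$.

Items of different groups may have the same word.

▶ **Lemma 3.** *If a system has a realization, every $(c,\beta)$-approximation solves its list problem in the same space.*

**Proof.** Let $T=\lfloor L/(5(k+1))\rfloor\ge\ell$. We prefix every word with $\mathsf E^T$ and replace each item of the stream by its word. All words now have complexity at most $4T+1\le L/(k+1)$. Under the promise, the $k$ center words of $Y$ and the word of $x$ show that $r^*\le4$.

We list the items of $Y$ whose words are within $4c$ of a returned center. If the centers exceed the budget $\beta L$, we list nothing. A present item $x$ is listed with probability at least $2/3$.

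Since $8c<H/2$, each center contributes at most one item, by (R2). By Lemma 1(b), a contributing center has complexity at least $2T+1>L/(5(k+1))$. So the list has at most $5\beta(k+1)\le|Y|/16$ items. ◀

Both of our certificates come from one construction. Let $K\ge2$ and $\mathbb Z_K=\{0,\dots,K-1\}$. For $x\in\mathbb Z_K^m$ and $e\in\{0,1\}^m$, write $x\oplus e$ for the sum modulo $K$ and $|e|$ for the number of ones in $e$. Coordinate $i$ *wraps* if $x_i=K-1$ and $e_i=1$. Comparing coordinate sums shows:
$$\text{if $x$ and $x\oplus e$ have the same coordinate sum, then exactly $|e|/K$ coordinates wrap.} \tag{2}$$

For a polynomial $P$ with integer coefficients, define a vector $M^P_x$ indexed by $\mathbb Z_K^m$. Its entry at $x\oplus e$ is $(-1)^{|e|}P(|e|)$, and all its other entries are zero.

▶ **Lemma 4.** *Let $\Xi$ be the set of points of $\mathbb Z_K^m$ with at most $\deg P$ zero coordinates. There are vectors $b_\xi$, $\xi\in\Xi$, with entries in $\{-1,0,1\}$, of which every $M_x^P$ is an integer combination. The coefficients have absolute value at most $2^m\max_{0\le v\le m}|P(v)|$.*

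**Proof.** Let $\delta_y$ be the unit vector at $y$. For $m=1$, put $b_0=\delta_0$ and $b_a=\delta_a-\delta_{a-1}$ for $a\ge1$. In general, put $b_\xi=b_{\xi_1}\otimes\dots\otimes b_{\xi_m}$. Then $\delta_y=\sum_{\xi\le y}b_\xi$, with the coordinatewise order. The coefficient of $b_\xi$ in $M_x^P$ is therefore
$$\sum_{e:\ x\oplus e\,\ge\,\xi}(-1)^{|e|}P(|e|),$$
which obeys the claimed bound.

Let $I$ be the set of zero coordinates of $\xi$. The condition $x\oplus e\ge\xi$ does not involve the entries of $e$ in $I$. Summing over these entries first gives, up to sign, a finite difference of $P$ of order $|I|$. It vanishes if $|I|>\deg P$. ◀

## 4 Superpolynomial space on the line

Our first family uses only spikes of type $\mathsf A$, so its curves lie on a line. Each coordinate of $x\in\mathbb Z_K^m$ controls the height of one spike. A step from $x$ to $x\oplus e$ changes that height only slightly, unless the coordinate wraps. We use only points at which few coordinates can wrap, so their neighbors form few clusters.

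▶ **Theorem 5.** *For every integer $t\ge1$, every $(c,\beta)$-approximation needs at least*
$$\Big(\frac{L}{c\,(240\beta t)^{t+2}}\Big)^{t}\Big/L^{O(1)}$$
*bits, where the hidden constant is absolute. This holds for curves on a line, with $\Delta=L$ and streams of length $2^{O(L\log L)}$.*

**Proof.** Let $q=240\beta t$. We may assume $L\ge cq^{t+2}$. Put $K=qH+1\le18cq$ and $m=\lfloor L/q^t\rfloor$. Then
$$\frac m{tK}\ge\frac{L}{36\,t\,c\,q^{t+1}}\ge\frac L{c\,q^{t+2}}\ge1. \tag{3}$$

Consider the points of $\mathbb Z_K^m$ with exactly $t$ coordinates equal to $K-1$. For such a point $x$, let $I(x)$ be the set of these coordinates. Let $X_0$ be a largest set of such points with a common coordinate sum. Then
$$|X_0|\ge\binom mt\frac{(K-1)^{m-t}}{mK}.$$

The items are the pairs $(x,a)$ with $x\in X_0$ and $a\in\{1,\dots,q\}^m$. Two items are in the same group if they have the same $x$ and their vectors $a$ agree outside $I(x)$. So each group has $q^t$ items. The neighbors of a group $Y$ are the items $(x\oplus e,a)$ with $(x,a)\in Y$ and $e\ne0$.

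*Realization.* Let
$$W(x,a)=\mathsf A_{h_1}\cdots\mathsf A_{h_m},\qquad h_i=H+\lfloor a_ix_i/q\rfloor .$$
The heights are at most $(q+1)H\le L$. The center words of the group of $(x,a)$ are the words $W(x,a')$, where $a'$ agrees with $a$ outside $I(x)$, takes values in $\{0,\dots,q\}$ on $I(x)$, and has at least one zero. Their number is $k=(q+1)^t-q^t\le2tq^{t-1}$. Hence $k+1\le q^t/(80\beta)$, and (R3) holds with $\ell=m$.

For (R1), take a neighbor $(x\oplus e,a)$. By (2), at least one coordinate wraps, and all wrapping coordinates lie in $I(x)$. Obtain $a'$ from $a$ by setting these coordinates to zero. In these positions, $W(x\oplus e,a)$ and $W(x,a')$ both have height $H$. In all other positions their heights differ by at most $1$.

For (R2), suppose two prefixed words of one group have distance $\delta<H/2$. Both consist of $T+m$ tall spikes, so the injection of Lemma 1(a) is the identity, in either direction. Corresponding heights then differ by at most $\delta$. But $h_i=H+a_iH$ for $i\in I(x)$, so two corresponding heights differ by at least $H$. This is a contradiction.

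*Certificate.* Apply Lemma 4 with $P=1$. Restrict all vectors to $X_0$, and place a separate copy on $X_0\times\{a\}$ for each $a$. This is a certificate of rank $\rho=q^m(K-1)^m$ and weight $U=2^m$. Since $N=q^m|X_0|$,
$$\frac N\rho\ge\binom mt\frac{1}{K^t\cdot mK}\ge\Big(\frac m{tK}\Big)^t\frac1{mK}.$$
By (3), we have $q\le K\le m\le L$. Hence $mK\le L^2$ and $\log(2NU)=O(L\log L)$. Lemmas 2 and 3, together with (3), give the bound. ◀

▶ **Corollary 6.** *Fix $\gamma>0$ and let $c\le L^{1-\gamma}$. If $\beta=L^{o(1)}$, every $(c,\beta)$-approximation needs $L^{\omega(1)}$ bits. If $\beta$ is constant, it needs $L^{\Omega(\log L/\log\log L)}$ bits. In either case, space $\mathrm{poly}(L,\log\Delta,\log n)$ does not suffice.*

**Proof.** For every fixed $t$, we have $(240\beta t)^{t+2}\le L^{\gamma/2}$ once $L$ is large. Theorem 5 then gives $L^{\gamma t/2-O(1)}$. For constant $\beta$, the same inequality holds with $t=\lfloor\gamma\log L/(4\log\log L)\rfloor$. On the hard streams, $\log\Delta$ and $\log n$ are polynomial in $L$. ◀

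## 5 Exponential space in the plane

In Section 4, every set of wrapping coordinates needs its own centers, which limits the number of wraps to about $\log L$. We now build curves for which only the *number* of wraps matters. Each wrap releases one spike $\mathsf E$, and a Fréchet matching moves all released spikes to the end of the curve.

A spike that simply grows from height $0$ to $H$ would not do, because other spikes cannot slide past it while it is half grown. We use the two cyclic orders of three spike types instead. The gadget is inspired by Thouless' charge pump [19] and by the description of circle bundles through three-colored necklaces [16]. The proofs use neither.

Let $K=6H$. Let $v(0),\dots,v(K)$ be the walk with unit steps along the closed polygon
$$(H,0,0),\ (H,H,0),\ (0,H,0),\ (0,H,H),\ (0,0,H),\ (H,0,H),\ (H,0,0).$$
Every point of this walk has a coordinate equal to $H$ and a coordinate equal to $0$. For a triple $p$, define the *blocks*
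$$F^+(p)=\mathsf A_{p_1}\mathsf B_{p_2}\mathsf C_{p_3},\qquad F^-(p)=\mathsf A_{p_1}\mathsf C_{p_3}\mathsf B_{p_2}.$$

Fix $\theta\in\{0,\dots,K\}$ and let $v=v(\theta)$. The *junction* $J(\theta)$ is $\mathsf A_{v_1}\mathsf B_{v_2}$ for $\theta\le2H$, and $\mathsf B_{v_2}$ for $\theta\ge2H$. The two definitions agree at $\theta=2H$. The junction converts one order into the other:
$$F^+(v)\,J(\theta)=J(\theta)\,F^-(v). \tag{4}$$
To check this, we distinguish three ranges.

- For $\theta\le2H$, we have $v_3=0$, and the three words are equal.
- For $2H\le\theta\le4H$, we have $v_1=0$, and both sides are $\mathsf B_{v_2}\mathsf C_{v_3}\mathsf B_{v_2}$.
- For $\theta\ge4H$, we have $v_2=0$. The junction is empty and the two blocks are equal.

We move from $v^0=(H,0,0)$ to $v^{2H}=v$ through the triples
$$v^i=\big(\max\{v_1,\min\{H,2H-i\}\},\ \min\{v_2,i\},\ \min\{v_3,i\}\big).$$
Each coordinate changes by at most $1$ when $i$ or $\theta$ changes by $1$. For an integer $w\ge1$, the *gadget* is
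$$G(\theta)=\underbrace{F^+(v^1)^w\cdots F^+(v^{2H})^w}_{G^+}\ J(\theta)\ \underbrace{F^-(v^{2H})^w\cdots F^-(v^1)^w}_{G^-}.$$

▶ **Lemma 7.** *The gadget has the following properties.*

*(a) $\mathbf d_F(G(\theta),G(\theta+1))\le1$ for $0\le\theta<K$.*

*(b) $G(0)=G(K)\,\mathsf E$.*

*(c) $\mathbf d_F(\mathsf E^\tau G(\theta),\,G(\theta)\mathsf E^\tau)\le2$ for $0\le\tau\le w$.*

**Proof.** For (a), corresponding heights differ by at most $1$.

For (b), all blocks equal $\mathsf E$ when $\theta\in\{0,K\}$. Moreover, $J(0)=\mathsf E$, while $J(K)$ is empty.

For (c), note that $\mathsf E=F^\pm(v^0)$. Compare $\mathsf E^\tau G^+$ with $G^+F^+(v)^\tau$ block by block. Since $\tau\le w$, the indices $i$ of corresponding blocks differ by at most $1$. So the distance is at most $1$. By (4),
$$G^+F^+(v)^\tau J(\theta)\,G^-=G^+J(\theta)\,F^-(v)^\tau G^- .$$
In the same way, $F^-(v)^\tau G^-$ is within distance $1$ of $G^-\mathsf E^\tau$. ◀

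We chain $m$ gadgets and end with a slope that can absorb $\sigma\ge0$ surplus spikes. For $x\in\mathbb Z_K^m$ and $j\ge0$, let
$$W(x,j)=G(x_1)\mathsf E^w\cdots G(x_m)\mathsf E^w\ \mathsf E^j\ R_\sigma,\qquad R_\sigma=\mathsf A_{H-1}^\sigma\mathsf A_{H-2}^\sigma\cdots\mathsf A_1^\sigma .$$

▶ **Lemma 8.** *These words have the following distances.*

*(a) If exactly $\omega\le w$ coordinates wrap in $x\oplus e$, then $\mathbf d_F(W(x\oplus e,j),\,W(x,j+\omega))\le3$.*

*(b) If $0\le j'-j\le\sigma$, then $\mathbf d_F(W(x,j),W(x,j'))\le1$.*

*(c) If $j'-j>\sigma H$, then $\mathbf d_F(\mathsf E^TW(x,j),\,\mathsf E^TW(x,j'))\ge H/2$ for all $T\ge0$.*

**Proof.** (a) Let $y=x\oplus e$, and let $\tau_i$ count the wrapping coordinates before $i$. By Lemma 7(b), we have $G(y_i)=G(x_i+e_i)\mathsf E$ if $i$ wraps. Otherwise $G(y_i)=G(x_i+e_i)$. Regrouping the copies of $\mathsf E$ gives
$$\prod_{i=1}^mG(y_i)\mathsf E^w=\Big(\prod_{i=1}^m\mathsf E^{\tau_i}\,G(x_i+e_i)\,\mathsf E^{w-\tau_i}\Big)\,\mathsf E^\omega .$$
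By Lemma 7(c) and (a), the $i$-th factor on the right is within distance $3$ of $G(x_i)\mathsf E^w$.

(b) Compare $\mathsf E^{j'-j}R_\sigma$ with $R_\sigma\mathsf A_0^{j'-j}$ spike by spike.

(c) The two words are $\Pi R_\sigma$ and $\Pi\,\mathsf E^{j'-j}R_\sigma$ for a common prefix $\Pi$. We cut $\Pi$ into pieces and give each piece a type, such that all spikes of that type in the piece are tall and the piece ends with one of them.

In each gadget, choose a type $\mathsf X$ whose coordinate in $v$ equals $H$. Cut after the last $\mathsf A$-spike of $F^+(v^H)^w$, and after the first $\mathsf X$-spike of $F^-(v^H)^w$. The piece between these cuts meets only the junction and blocks with $i\ge H$. All its $\mathsf X$-spikes are therefore tall, and we give it type $\mathsf X$. The remaining pieces meet only copies of $\mathsf E$ and blocks with $i\le H$. All their $\mathsf A$-spikes are tall, each of them ends with one, and we give them type $\mathsf A$.

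Call a spike of $\Pi$ an *anchor* if it has the type of its piece. Anchors are tall, and the last spike of $\Pi$ is an anchor. If $u<u'$ are consecutive anchors, no spike strictly between them has the type of $u'$. Likewise, no spike before the first anchor has its type.

Suppose the distance is below $H/2$. Let $\psi$ be the injection of Lemma 1(a) from the longer word to the shorter one. We identify spikes with their positions and claim that $\psi(u)\ge u$ for every anchor $u$. For the first anchor this holds because $\psi$ keeps types. If it holds for $u$, the next anchor satisfies $\psi(u')>\psi(u)\ge u$, and its type forces $\psi(u')\ge u'$.

Hence $\psi$ maps the $j'-j$ tall spikes that follow $\Pi$ injectively into $R_\sigma$. But $R_\sigma$ has at most $\sigma H$ spikes, a contradiction. ◀

The neighbors of a point now fall into clusters according to the number of wraps. We place centers at only some of these numbers, and let the polynomial of Lemma 4 remove the others.

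▶ **Theorem 9.** *Every $(c,\beta)$-approximation needs at least $2^{\Omega(\mu)}/L^{O(1)}$ bits, where*
$$\mu=\max\Big\{\frac{\sqrt L}{c^3\beta^2},\ \Big(\frac L{c^2\beta^5}\Big)^{1/3}\Big\}$$
*and the hidden constants are absolute. This holds for planar curves, with $\Delta=L$ and streams of length $2^{O(\sqrt L\log L)}$.*

**Proof.** We choose integers $\sigma\ge0$ and $f\ge1$ at the end. Put
$$q=240\beta,\qquad g=\sigma H+1,\qquad w=fqg,\qquad m=Kw,$$
and assume that
$$L\ge1200\,fH^2w^2=1200\,H^2q^2f^3g^2. \tag{5}$$

Let $X_0\subseteq\mathbb Z_K^m$ be a largest set of points with a common coordinate sum, so $|X_0|\ge K^m/(mK)$. The items are the pairs $(x,j)$ with $x\in X_0$ and $j\in\{0,g,2g,\dots,w-g\}$. The $fq$ items with the same $x$ form a group.

Let $\mathcal J=\{qg,2qg,\dots,2w\}$. Call an integer *covered* if it lies in $[j'-\sigma,j']$ for some $j'\in\mathcal J$. The neighbors of the group of $x$ are the items $(x\oplus e,j)$ for which $e\ne0$ and $j+|e|/K$ is covered. By (2), $|e|/K$ is the number of wraps. It is at most $m/K=w$.

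*Realization.* The word of $(x,j)$ is $W(x,j)$. The center words of its group are the words $W(x,j')$ with $j'\in\mathcal J$, so $k=2f$. Lemma 8(a) and (b) give (R1), and Lemma 8(c) gives (R2).

A gadget has at most $12Hw+2$ spikes. So every word has at most
$$m(12Hw+2+w)+2w+\sigma H\le80H^2w^2=:\ell$$
spikes. Since $k+1\le3f$, condition (R3) follows from (5) and the choice of $q$.

*Certificate.* Fix $j$. An integer in $[1,2w]$ is covered exactly when it is congruent to one of $0,-1,\dots,-\sigma$ modulo $qg$. Hence exactly $f(\sigma+1)$ of the integers $j+1,\dots,j+w$ are covered. Let
$$P_j(z)=\prod_{\substack{1\le\omega\le w\\ j+\omega\text{ not covered}}}(z-K\omega).$$
This polynomial has degree $w-f(\sigma+1)$. It is nonzero at $0$, and its absolute value on $[0,m]$ is at most $m^w$.

Restrict $M_x^{P_j}$ to $X_0$ and place it on $X_0\times\{j\}$. The resulting vector is nonzero at $(x,j)$. By (2) and the choice of the roots, its other nonzero entries are at neighbors. Using a separate copy of the vectors of Lemma 4 for each $j$, we get a certificate of weight $U=2^mm^w$ and rank $\rho=fq\,|\Xi|$.

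The number of zero coordinates of a uniform point of $\mathbb Z_K^m$ is binomial with mean $w$. The Chernoff bound gives $|\Xi|\le K^m\exp\big(-f^2(\sigma+1)^2/(2w)\big)$. Since $N=fq\,|X_0|$,
$$\frac N\rho\ge\frac1{mK}\exp\Big(\frac{f(\sigma+1)^2}{2qg}\Big).$$
By (5), we have $K\le m\le\sqrt L$, and so $\log(2NU)=O(\sqrt L\log L)$. Lemmas 2 and 3 show that the space is at least
$$\exp\Big(\frac{f(\sigma+1)^2}{2qg}\Big)\Big/L^{O(1)} .$$

*Parameters.* First take $f=1$ and $\sigma+1=\big\lfloor\sqrt{L/1200}\,/(H^2q)\big\rfloor$. Since $g\le H(\sigma+1)$, condition (5) holds. The exponent is at least
$$\frac{\sigma+1}{2qH}=\Omega\Big(\frac{\sqrt L}{c^3\beta^2}\Big).$$
Next take $\sigma=0$ and $f=\big\lfloor(L/(1200H^2q^2))^{1/3}\big\rfloor$. Then $g=1$ and (5) holds. The exponent is
$$\frac f{2q}=\Omega\Big(\Big(\frac L{c^2\beta^5}\Big)^{1/3}\Big).$$
If either floor is zero, the corresponding term of $\mu$ is $O(1)$ and there is nothing to prove for it. ◀

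▶ **Remark 10.** With $f=1$, the remaining curves are covered by three centers, each of complexity at most $L/3$. An algorithm that returns at most $3\beta$ centers of any complexity lists at most $3\beta$ items in Lemma 3. So $(3,\ell)$-center clustering under deletions also needs $2^{\Omega(\sqrt\ell)}$ bits for every constant ratio, even if any constant number of centers may be returned.

Theorems 5 and 9 also hold for the discrete Fréchet distance. Our upper bounds on distances match vertices to vertices, and the discrete distance is never smaller than the continuous one.

## 6 An algorithm for linear ratios

We now show that the exponent $1$ in Corollary 6 is optimal. We replace each curve by a nearby *proxy* that depends only on the curve, so that a deletion cancels the corresponding insertion. If the curves of each optimal cluster have few distinct proxies, all proxies can be recovered at the end.

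This use of hashing is common in geometric streaming [6], and our proxies are a variant of the pivots of Thorup and Zwick [18]. The resulting tradeoff is the clustering analogue of the upper bound in [14].

Let $\mathcal U$ be the set of input curves, each padded to exactly $L$ vertices. Then $|\mathcal U|=(2\Delta+1)^{2L}$. Fix an integer $t\ge1$, and let $\kappa$ be the smallest power of two with $\kappa^t\ge|\mathcal U|$.

Let $S_0=\mathcal U$ and $S_t=\emptyset$. For $0<i<t$, the sample $S_i$ contains each curve with probability $\kappa^{-i}$, pairwise independently. It is stored as a hash function of $O(\log|\mathcal U|+t)$ bits. The distance to an empty set is infinite.

**Algorithm 1** Proxy.

> **Data:** curve $z\in\mathcal U$, radius $r$, samples $S_0,\dots,S_t$
>
> **Result:** a curve within distance $2rt$ of $z$
>
> $i\leftarrow0$
>
> **while** $\mathbf d_F(z,S_{i+1})\le\mathbf d_F(z,S_i)+2r$ **do** $i\leftarrow i+1$
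>
> **return** the curve of $S_i$ nearest to $z$, breaking ties lexicographically

The loop stops with $i<t$ and maintains $\mathbf d_F(z,S_i)\le2ri$, which gives the stated distance. We find nearest curves by enumerating $\mathcal U$. This takes exponential time but only polynomial space.

▶ **Lemma 11.** *If $r\ge r^*$, then with probability at least $9/10$ the curves of $Z$ have at most $B=400L^2t^2\kappa$ distinct proxies.*

**Proof.** Fix an optimal clustering. It has at most $L$ centers. For each center $o$ and each $i<t$, let $V_{o,i}$ consist of the $20Lt\kappa^{i+1}$ curves of $\mathcal U$ nearest to $o$, or of all of $\mathcal U$ if there are not that many.

If $V_{o,i}\ne\mathcal U$, then $i+1<t$. By Chebyshev's inequality, $S_{i+1}$ then misses $V_{o,i}$ with probability at most $1/(20Lt)$. So with probability at least $19/20$ there is no such miss.

Assume this. Let $z$ be within $r$ of $o$, and suppose its proxy $z'$ is returned from $S_i$. Then
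$$\mathbf d_F(o,z')\le r+\mathbf d_F(z,S_i)<\mathbf d_F(z,S_{i+1})-r\le\mathbf d_F(o,S_{i+1}).$$
Hence $z'\in S_i\cap V_{o,i}$. The expected total size of these sets is at most $20L^2t^2\kappa$, so it exceeds $B$ with probability at most $1/20$. ◀

▶ **Theorem 12.** *For every integer $t\ge1$, there is a $(10t,1)$-approximation that runs in exponential time and uses*
$$(2\Delta+1)^{2L/t}\cdot\mathrm{poly}(L,t,\log\Delta,\log n)$$
*bits, including its random bits and working space. In particular, for $\Delta\le L^{O(1)}$, ratio $10L$ is achievable in space $\mathrm{poly}(L,\log n)$.*

**Proof.** For each power of two $r\in[1,4\Delta]$, we feed the proxies of all updates to a standard sparse recovery sketch.

To describe it, number the curves $1,\dots,|\mathcal U|$, and let $f_z$ be the multiplicity of proxy $z$. Fix a prime $p$ larger than both $n$ and $100|\mathcal U|$ times the number of radii. Modulo $p$, store $\sum_zf_zz^i$ for $0\le i<2B$, and $\sum_zf_z\xi^z$ for a random $\xi$. By the Vandermonde determinant, at most one vector with at most $B$ nonzero entries matches the first $2B$ sums. We search for it and accept it if it also matches the last sum. A wrong vector is accepted with probability at most $|\mathcal U|/p$.

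At the end, take the smallest $r$ for which a vector is accepted, and let $Z'$ be its support. By Lemma 11, with probability at least $9/10-1/100$, the set $Z'$ is the true set of proxies and $r\le2\max(r^*,1)$.

By exhaustive search, return the best $L$-budget clustering of $Z'$ whose centers have integer vertices in $[-3\Delta,3\Delta]^2$. Since $r^*\le2\Delta$, the centers of the nonempty optimal clusters of $Z$ lie in this square. Rounding their vertices gives a candidate of radius at most $r^*+2rt+1$ on $Z'$. The returned centers therefore cover $Z$ with radius at most
$$r^*+4rt+1\le10t\max(r^*,1).$$

The space bound follows from $\kappa\le2(2\Delta+1)^{2L/t}$. For the last claim, take $t=L$. ◀

## 7 Conclusion

Under insertions, an $L$-budget clustering can be maintained in about the space needed to write it down [2]. Under deletions, a constant ratio needs $2^{\Omega(\sqrt L)}$ bits. For coordinates polynomial in $L$, the best ratio in space $\mathrm{poly}(L,\log n)$ lies between $L^{1-o(1)}$ and $O(L)$. Constant resource augmentation changes neither statement.

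Several questions remain. For constant ratios, there is a gap between $2^{\Omega(\sqrt L)}$ and $2^{O(L\log L)}$. Our lower bounds use long streams with repeated curves, so they do not cover streams of length polynomial in $L$ or streams in which all curves are distinct. Finally, we do not know whether ratio $O(L)$ can be achieved in polynomial time as well as polynomial space.

## References

1. Helmut Alt and Michael Godau. Computing the Fréchet distance between two polygonal curves. *Int. J. Comput. Geom. Appl.*, 5:75–91, 1995.
2. Kevin Buchin, Maike Buchin, Joachim Gudmundsson, Lukas Plätz, Lea Thiel, and Sampson Wong. Dynamic L-budget clustering of curves. In *Proc. SWAT*, 2024. doi:10.4230/LIPIcs.SWAT.2024.18.
3. Kevin Buchin, Anne Driemel, Joachim Gudmundsson, Michael Horton, Irina Kostitsyna, Maarten Löffler, and Martijn Struijs. Approximating $(k,\ell)$-center clustering for curves. In *Proc. SODA*, pages 2922–2938, 2019.
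4. Moses Charikar, Chandra Chekuri, Tomás Feder, and Rajeev Motwani. Incremental clustering and dynamic information retrieval. In *Proc. STOC*, pages 626–635, 1997.
5. Siu-Wing Cheng, Haoqiang Huang, and Le Jiang. Simplification of trajectory streams. In *Proc. SoCG*, 2025. arXiv:2503.23025.
6. Artur Czumaj, Shaofeng H.-C. Jiang, Robert Krauthgamer, Pavel Veselý, and Mingwei Yang. Streaming facility location in high dimension via geometric hashing. In *Proc. FOCS*, 2022.
7. Anne Driemel, Amer Krivošija, and Christian Sohler. Clustering time series under the Fréchet distance. In *Proc. SODA*, pages 766–785, 2016.
8. Jeff Giliberti and MohammadTaghi Hajiaghayi. On Euclidean diameter in dynamic streams. arXiv:2611.33139, 2026.
9. Alexander Golovnev and Ishay Haviv. The (generalized) orthogonality dimension of (generalized) Kneser graphs: Bounds and applications. In *Proc. CCC*, 2021. arXiv:2002.08580.
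10. Willem Haemers. On some problems of Lovász concerning the Shannon capacity of a graph. *IEEE Trans. Inf. Theory*, 25(2):231–232, 1979.
11. Kaave Hosseini, Shachar Lovett, and Grigory Yaroslavtsev. Optimality of linear sketching under modular updates. In *Proc. CCC*, 2019.
12. Piotr Indyk. Algorithms for dynamic geometric problems over data streams. In *Proc. STOC*, 2004.
13. Cheng Jiang, Yinchen Liu, and Huacheng Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. Preprint, 2026.
14. Sanjeev Khanna, Ashwin Padaki, Krish Singal, and Erik Waingarten. A polynomial space lower bound for diameter estimation in dynamic streams. arXiv:2510.04918, 2025.
15. Yi Li, Huy L. Nguyen, and David P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *Proc. STOC*, 2014.
16. Nikolai Mnëv and Georgy Sharygin. On local combinatorial formulas for Chern classes of a triangulated circle bundle. *J. Math. Sci.*, 224, 2017.
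17. Ashwin Padaki, Krish Singal, and Erik Waingarten. A near-optimal space lower bound for Euclidean diameter estimation in dynamic streams. arXiv:2609.19089, 2026.
18. Mikkel Thorup and Uri Zwick. Approximate distance oracles. *J. ACM*, 52(1):1–24, 2005.
19. David J. Thouless. Quantization of particle transport. *Phys. Rev. B*, 27:6083–6087, 1983.
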